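# How Much Better Is Batch State Estimation? Dimension-Free Bounds for Sensor Scheduling in Stable Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work bounds the advantage of batch state estimation over sequential estimation, measured in total mean square error, for linear time-variant systems with a known initial state and Gaussian process noise. Suppose that the dynamics are non-expansive and the noise covariance is a fixed multiple of the identity. We prove that, for every schedule of linear Gaussian sensors, the Kalman filter's error is at most *three* times the batch error, in every dimension and over every horizon. The constant three is the best possible. With the constant four, the bound holds for the optimal nonlinear filter and smoother under any adaptive schedule of sensors with log-concave likelihoods. Both results extend to uniformly stable dynamics and non-degenerate noise, with constants that depend only on the transient gain and the noise condition number. The batch and sequential scheduling problems are therefore equivalent up to these constants. For time-invariant systems with non-degenerate noise, the advantage is bounded over all such sensors if and only if the system is Lyapunov stable. Outliers can make it unbounded even for a scalar random walk.**

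***Index Terms*—Batch state estimation; Kalman filtering; Optimal scheduling; Nonlinear filtering; Fundamental limits.**

## I. Introduction

A sensor schedule specifies which measurements of a dynamical system are taken when resources do not allow taking all of them. Its quality is usually judged in one of two ways. The *sequential* cost adds up the errors of a filter, which estimates each state from the data received so far. The *batch* cost adds up the errors of a smoother, which estimates each state from the entire record.

Singh, Yong and Frazzoli [1] motivate scheduling for the batch cost by observing that it is the smaller of the two, and they argue that it leads to better schedules. They list nonlinear models and outliers as future work. Their argument leaves the size of the advantage open. It is not evident that the advantage is bounded: one late measurement can remove almost all the uncertainty about an earlier state, and a schedule may arrange such measurements in many directions and on many time scales.

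**Literature Review.** For the batch cost, greedy guarantees are known for the log-determinant [2] and, under M-matrix and ultrametric conditions, for the reduction in trace [1]. The sequential mean square error is not supermodular in general [3], and its steady-state selection problem has no polynomial-time constant-factor approximation unless P = NP [4]. Approximate supermodularity gives instance-dependent guarantees for both costs [5]. These results compare a schedule with the optimum of the same cost.

Direct comparisons of filtering and smoothing concern special observation models. For a stationary signal in white noise, [6] bounds the improvement in terms of the signal-to-noise ratio. For any finite-power signal observed directly in continuous-time white Gaussian noise, the filtering error is an average of the smoothing errors at lower signal-to-noise ratios [7]. For a scalar Ornstein–Uhlenbeck signal, the classical formulas give a ratio below two [8, Lemma 3]. We know of no earlier bound on the ratio of state errors that is uniform over schedules, sensor accuracy, dimension, horizon and mixing time, even for linear Gaussian sensors.

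**Contributions.** Assume a known initial state and Gaussian process noise. Let $M$ bound the norms of the state transition matrices, and let $\kappa$ bound the ratio of the largest to the smallest process noise eigenvalue over the horizon.

1. For linear Gaussian sensors, the ratio of the sequential to the batch cost is at most $3\kappa$ if $M=1$, which is sharp for $\kappa=1$. In general, the worst-case ratio lies between $1+\kappa M^2$ and $O(\kappa M^2\log 2M)$.
2. For adaptively scheduled log-concave sensors, the ratio is at most $4\kappa M^4$. This concerns the true minimum mean square errors, without linearization.
3. For time-invariant systems, Lyapunov stability is necessary and sufficient for a bounded ratio over either class of sensors.

It follows that multiplicative guarantees transfer between the two scheduling problems under any resource constraint.

*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms. We stack $x_1,\dots,x_t$ into $x_{1:t}$ and write $\mathrm{mmse}(X|Z)\triangleq\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(X|Z)$.

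## II. Problem Formulation

### A. System and Measurement Models

Consider the system

$$x_{t+1}=A_tx_t+u_t+w_t,\qquad x_t\in\mathbb R^n. \tag{1}$$

The initial state $x_0$ is known (see Remark 1 otherwise). The noise $w_t\sim\mathcal N(0,W_t)$, with $W_t\succ0$, is independent of all states and measurements up to time $t$. The input $u_t$ is any square-integrable function of the measurements $y_{1:t}$.

After multiplying the state by a scalar, which does not affect ratios of errors, we have

$$I\preceq W_t\preceq\kappa I\quad\text{for all }t.$$

**Definition 1 (Transient Gain).** *Let $\Phi(t,s)\triangleq A_{t-1}\cdots A_s$, with $\Phi(t,t)=I$. The transient gain over the horizon $T$ is*

$$M\triangleq\max_{1\le s\le t\le T}\|\Phi(t,s)\|.$$

*The system is non-expansive if $M=1$.*

Random walks, rotations and consensus with doubly stochastic weights are non-expansive. No decay is required.

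**Definition 2 (Linear Gaussian Schedule).** *A linear Gaussian schedule is a fixed sequence of measurements $y_t=C_tx_t+v_t$, with independent noises $v_t\sim\mathcal N(0,V_t)$, $V_t\succ0$. The matrices $C_t$ are arbitrary and may be zero.*

This includes the model of [1], in which $C_t$ consists of the activated rows of a measurement matrix.

**Definition 3 (Log-Concave Policy).** *In a log-concave policy, the law of $y_t$ given $(x_{1:t},y_{1:t-1})$ has a density $p_t(y_t\,|\,x_t,y_{1:t-1})$ with respect to a $\sigma$-finite measure that does not depend on the states. This density is log-concave as a function of $x_t$, with the value zero allowed.*

The dependence on $y_{1:t-1}$ is unrestricted, so sensors may be chosen adaptively. Definition 3 covers linear sensors with Gaussian, Laplace, Huber or uniform noise. It also covers such sensors followed by saturation, by a quantizer with convex cells, or by an event trigger that stays silent on a convex set.

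### B. The Two Scheduling Problems

For a schedule or policy $\mathcal S$, define the sequential and batch costs

$$F(\mathcal S)\triangleq\sum_{t=1}^T\mathrm{mmse}(x_t|y_{1:t}),\qquad B(\mathcal S)\triangleq\sum_{t=1}^T\mathrm{mmse}(x_t|y_{1:T}).$$

We always have $B\le F$. For a linear Gaussian schedule, $F$ is the sum of the traces of the Kalman filter covariances, and $B$ is the trace of the batch posterior covariance $P_{1:T}$ studied in [1].

**Problem 1 (Batch and Sequential Scheduling).** *Given a family $\mathcal F$ of admissible schedules or policies, such as those that activate at most $r_t$ sensors at time $t$, minimize $B$, respectively $F$, over $\mathcal F$.*

## III. The Advantage of Batch State Estimation

### A. Linear Gaussian Sensors

The terms of $F$ and $B$ at a given time are not comparable within a constant. We therefore split $B$ differently, into terms that depend only on the sensors used so far. For convenience, append a step with $A_T=0$ and $W_T=I$. The following lemma is proved in Appendix A.

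**Lemma 1 (Causal Decomposition of the Batch Cost).** *Under Definition 2 or 3, $B=\sum_{t=1}^Tb_t$, where*

$$b_t\triangleq\mathrm{mmse}(x_{1:t}|y_{1:t},x_{t+1})-\mathrm{mmse}(x_{1:t}|y_{1:t},x_t). \tag{2}$$

Thus $b_t$ is the extra error on the whole past that results from being told $x_{t+1}$ instead of $x_t$. In a stable system, a large uncertainty about $x_t$ must have accumulated over many steps, so many earlier states share it. Appendix B turns this into our first main result.

**Theorem 1 (Factor Three).** *For system (1), in every dimension and over every horizon, every linear Gaussian schedule satisfies:*

1. *$F\le3\kappa B$, if the system is non-expansive;*
2. *$F\le26\,\kappa M^2\lceil2\ln(2M)\rceil\,B$, in general.*

### B. Nonlinear and Non-Gaussian Sensors

Under Definition 3, the posterior covariances are random and obey no Riccati equation. We handle this in Appendix C by interpolating between the two terms of (2) along a Gaussian channel.

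**Theorem 2 (Log-Concave Sensors).** *For system (1), in every dimension and over every horizon, every log-concave policy satisfies*

$$F\le4\kappa M^4B.$$

*In particular, $F\le4B$ if $M=\kappa=1$.*

**Remark 1.** *(Uncertain Initial State)* Let $x_0\sim\mathcal N(\hat x_0,P_0)$ with $P_0\neq0$, include $s=0$ in the definition of $M$, and put $k=\lceil\|P_0\|\rceil$. We can generate $x_0-\hat x_0$ by applying the contraction $(P_0/k)^{1/2}$ to the endpoint of $k$ unobserved steps of a standard random walk. Prepending these steps, with the contraction absorbed into $A_0$, increases neither $M$ nor $\kappa$. Each bound $F\le\rho B$ above then gives

$$F\le\rho B+\rho\,nk(k+1)/2.$$

The additive term does not grow with $T$ for a uniformly stable system, so it vanishes from long-run average costs.

### C. Consequences for Scheduling

**Corollary 1 (Equivalence of the Two Problems).** *Let $\rho$ be a constant from Theorem 1 or 2 that applies to every member of $\mathcal F$. Then*

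$$\inf_{\mathcal F}B\le\inf_{\mathcal F}F\le\rho\inf_{\mathcal F}B.$$

*A member of $\mathcal F$ that is within a factor $\alpha$ of optimal for either cost is within a factor $\rho\alpha$ of optimal for the other.*

Both claims follow directly from $B\le F\le\rho B$. For example, take $M=\kappa=1$ and linear Gaussian sensors. A Kalman filter running on the batch-optimal schedule has at most three times the error of *any* offline estimator on *any* admissible schedule.

**Remark 2.** *(Value of Disturbance Preview)* Theorem 1 also applies to linear-quadratic control, by the usual duality. Starting from $z_{T+1}=0$, run

$$z_t=A_t^\top z_{t+1}+\eta_t-C_t^\top a_t,\qquad t=T,\dots,1,$$

with controls $a_t$ and cost $\sum_t(z_t^\top W_{t-1}z_t+a_t^\top V_ta_t)$. The disturbances $\eta_t$ are independent, with zero mean and identity covariance.

For fixed $\eta$ and $a$, the cost equals the variance of $\sum_t(\eta_t^\top x_t-a_t^\top y_t)$ with $u\equiv0$. A controller that knows all disturbances therefore pays $\mathbb E[\eta^\top P_{1:T}\eta]=B$. By the Riccati recursion, one that knows only current and past disturbances pays $F$. Hence, for $M=\kappa=1$, complete preview saves at most a factor of three, whatever the actuators.

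### D. Sharpness and Necessity

The last two results are proved in Appendices D and E.

**Proposition 1 (Sharpness).**

1. *For $M=\kappa=1$, the constant 3 cannot be lowered in Theorem 1. For general families $\mathcal F$, it cannot be lowered in either direction of the transfer in Corollary 1.*
2. *For all $M,\kappa\ge1$, there are linear Gaussian instances with $F/B$ arbitrarily close to $1+\kappa M^2$.*
3. *If a reading can contain an additive outlier, with any fixed probability $\varepsilon\in(0,\frac12]$, then $F/B$ is unbounded over outlier sizes, even for $n=M=\kappa=1$ and $T=2$.*
4. *If the process noise is uniform on a cube, with identity covariance, then $F/B$ can exceed $n/6$ with $M=1$ and linear Gaussian sensors.*

Parts 3 and 4 show that the distributional assumptions cannot simply be dropped. The next theorem shows that, for time-invariant systems, the stability assumption is exact.

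**Theorem 3 (Stability Dichotomy).** *Let $A_t\equiv A$ and $W_t\equiv W\succ0$ in (1). The following are equivalent:*

1. *$A$ is Lyapunov stable, i.e., $\sup_k\|A^k\|<\infty$.*
2. *$F/B$ is bounded over all horizons and all log-concave policies.*
3. *$F/B$ is bounded over all horizons and all linear Gaussian schedules.*

For instance, the advantage of batch estimation is bounded for a random walk or an undamped oscillator. It is unbounded for the constant-velocity tracking model with suitably chosen sensors.

## IV. Conclusion and Future Work

For stable linear systems with a known initial state, non-degenerate Gaussian process noise and log-concave sensors, batch estimation improves on sequential estimation by at most a constant factor. The factor does not depend on the sensors, the schedule, the dimension or the horizon. For non-expansive dynamics, isotropic noise of fixed intensity and linear Gaussian sensors, its worst-case value is exactly three.

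Two quantitative questions remain open. For log-concave sensors with $M=\kappa=1$, the best constant lies between 3 and 4. The optimal dependence on $M$ is determined here up to a logarithm for Gaussian sensors, but only between $M^2$ and $M^4$ for log-concave ones.

## Appendix

For a trajectory $\xi=(\xi_1,\dots,\xi_t)$, put $\xi_0=0$ and $d_s\triangleq\xi_s-A_{s-1}\xi_{s-1}$. Then $\xi_t=\sum_{s=1}^t\Phi(t,s)d_s$, and the batch prior information matrix is given by

$$\xi^\top\bar\Omega_{1:t}\,\xi=\sum_{s=1}^td_s^\top W_{s-1}^{-1}d_s. \tag{3}$$

### A. Proof of Lemma 1

*Proof.* Let $\Gamma_t=\mathrm{mmse}(x_{1:t}|y_{1:t},x_{t+1})$ and $\Gamma_0=0$. Given $(x_t,y_{1:t-1})$, the reading $y_t$ is independent of $x_{1:t-1}$. The second term of (2) therefore equals $\Gamma_{t-1}$, and $\sum_tb_t=\Gamma_T$. Since $A_T=0$, the state $x_{T+1}$ adds no information to $y_{1:T}$, so $\Gamma_T=B$. ∎

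### B. Proof of Theorem 1

*Reduction to $W_t=I$.* Keep the sensors fixed and replace every $W_t$ by $I$. By (3), on each horizon the original posterior information matrix lies between $1/\kappa$ times the new one and the new one. Writing $F_I,B_I$ for the new costs, we obtain

$$F_I\le F\le\kappa F_I,\qquad B_I\le B\le\kappa B_I. \tag{4}$$

It thus suffices to treat $W_t=I$.

*Smoother identities.* Let $P_t=\mathrm{Cov}(x_t|y_{1:t})$ and $\Pi_t=\mathrm{Cov}(x_t|y_{1:t-1})$. Then

$$\Pi_1=I,\qquad\Pi_{t+1}=A_tP_tA_t^\top+I,\qquad0\prec P_t\preceq\Pi_t.$$

The Rauch–Tung–Striebel smoother [9] uses the matrices

$$D_t\triangleq\mathrm{Cov}(x_t|y_{1:t},x_{t+1})=(P_t^{-1}+A_t^\top A_t)^{-1},\qquad J_t\triangleq P_tA_t^\top\Pi_{t+1}^{-1}=D_tA_t^\top.$$

For $s\le t$, the conditional mean $\mathbb E[x_s|y_{1:t},x_t]$ is affine in $x_t$ with linear part $\Psi(s,t)\triangleq J_s\cdots J_{t-1}$, where $\Psi(t,t)=I$. The law of total variance gives

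$$b_t=\mathrm{tr}(R_tD_t),\qquad R_t\triangleq\sum_{s=1}^t\Psi(s,t)^\top\Psi(s,t). \tag{5}$$

Note that $R_1=I$ and $R_{t+1}=I+J_t^\top R_tJ_t$.

For $x\in\mathbb R^n$, put $d=\Pi_{t+1}^{-1}x$ and $z=J_tx=P_tA_t^\top d$. From $A_tP_tA_t^\top=\Pi_{t+1}-I$ we get

$$A_tz=x-d,\qquad z^\top P_t^{-1}z=x^\top\Pi_{t+1}^{-1}x-|d|^2. \tag{6}$$

*Proof of part 1.* We show by induction that, for all $x\ne0$,

$$3\,x^\top R_tx\ \ge\ |x|^2+\frac{|x|^4}{x^\top P_t^{-1}x}. \tag{7}$$

For $t=1$, this follows from $P_1\preceq I$.

For the step from $t$ to $t+1$, take $|x|=1$ and let $\theta=x^\top d\in(0,1]$. Since $x^\top P_{t+1}^{-1}x\ge\theta$, it suffices to prove $3x^\top R_{t+1}x\ge1+1/\theta$. This is immediate if $\theta=1$. Otherwise, (6), $\|A_t\|\le1$ and $|d|\ge\theta$ give

$$|z|\ge x^\top A_tz=1-\theta>0,\qquad z^\top P_t^{-1}z\le\theta(1-\theta).$$

Applying the induction hypothesis to $z$,

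$$3x^\top R_{t+1}x=3+3z^\top R_tz\ge3+(1-\theta)^2+\frac{(1-\theta)^3}{\theta}=1+\frac1\theta+\theta.$$

This proves (7).

Now let $(\lambda_i,q_i)$ be orthonormal eigenpairs of $P_t$. Since $D_t\succeq(P_t^{-1}+I)^{-1}$, equations (5) and (7) yield

$$b_t\ge\sum_i\frac{\lambda_i}{1+\lambda_i}\,q_i^\top R_tq_i\ge\sum_i\frac{\lambda_i}{1+\lambda_i}\cdot\frac{1+\lambda_i}{3}=\frac{\mathrm{tr}\,P_t}{3}.$$

Summing over $t$ and using Lemma 1 gives $F\le3B$. ∎

*Proof of part 2.* Put $j=\lceil2\ln(2M)\rceil$ and $\Lambda=4M^2j$. For an integer $\ell\ge1$, let $N_\ell$ be the total number of eigenvalues of $\Pi_1,\dots,\Pi_T$ that are at least $\Lambda\ell$. Let

$$\beta_\ell\triangleq\sum_{s=1}^{T-\ell}\|\Psi(s,s+\ell)\|_F^2.$$

Because $J_tJ_t^\top=D_tA_t^\top A_tD_t\preceq D_t$, equation (5) gives $b_t\ge\sum_{s\le t}\|\Psi(s,t+1)\|_F^2$. Hence $\sum_\ell\beta_\ell\le B$. We next show that $N_\ell\le e\beta_\ell$.

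Suppose that $\Pi_t$ has $k\ge1$ eigenvalues of size at least $\Lambda\ell$, and let $x$ be a unit vector in the span of their eigenvectors. Consider the trajectory $\xi_s=\Psi(s,t)x$. Iterating (6), with $P_s^{-1}\succeq\Pi_s^{-1}$ and $\Pi_1=I$, gives

$$\sum_{s=1}^t|d_s|^2\le x^\top\Pi_t^{-1}x\le\frac1{\Lambda\ell}.$$

In the sum $x=\sum_s\Phi(t,s)d_s$, the terms with $s>t-j\ell$ therefore have total norm at most $M\sqrt{j/\Lambda}=\frac12$. It follows that $t>j\ell$ and $M|\xi_{t-j\ell}|\ge\frac12$. Thus $\Psi(t-j\ell,t)$ has $k$ singular values of size at least $1/(2M)$.

This matrix is a product of $j$ factors of the form $\Psi(s,s+\ell)$. The product of the $k$ largest singular values is submultiplicative [10, Thm. 3.3.4]. The arithmetic–geometric mean inequality then gives

$$\sum_{i=1}^j\|\Psi(t-i\ell,\,t-(i-1)\ell)\|_F^2\ge jk\,(2M)^{-2/j}\ge jk/e.$$

When we sum over $t$, each factor occurs at most $j$ times. Hence $N_\ell\le e\beta_\ell$, and

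$$\sum_{\ell\ge1}N_\ell\le eB. \tag{8}$$

It remains to bound $F$. Let $(\pi_i,q_i)$ be orthonormal eigenpairs of $I+P_t^{1/2}A_t^\top A_tP_t^{1/2}$. The $\pi_i$ are the eigenvalues of $\Pi_{t+1}$, and

$$\mathrm{tr}\,D_t=\sum_i\frac{q_i^\top P_tq_i}{\pi_i}.$$

In $\mathrm{tr}\,P_t=\sum_iq_i^\top P_tq_i$, the terms with $\pi_i<\Lambda$ contribute at most $\Lambda\,\mathrm{tr}\,D_t\le\Lambda b_t$. The other terms, say $k_t$ of them, contribute at most $k_t\Lambda+\mathrm{tr}(\Pi_t-\Lambda I)_+$, where $(\cdot)_+$ is the positive part.

We have $\sum_tk_t\le N_1$, since $\Pi_{T+1}=I$. Also $(\lambda-\Lambda)_+\le\Lambda\lfloor\lambda/\Lambda\rfloor$ for $\lambda\ge0$. Therefore, by (8),

$$F\le\Lambda\Big(B+N_1+\sum_\ell N_\ell\Big)\le(1+2e)\Lambda B\le26M^2jB.\qquad∎$$

### C. Proof of Theorem 2

We use three known facts.

- **(F1)** [11, Thm. 4.1] If $Z$ has density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, then $\mathrm{Var}\,\varphi(Z)\le\mathbb E[\nabla\varphi^\top(\nabla^2U)^{-1}\nabla\varphi]$ for every square-integrable $\varphi\in C^1$.
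- **(F2)** [11, Thm. 5.1] A density proportional to $e^{-x^\top Qx/2}$ times a log-concave function, with $Q\succ0$, has covariance at most $Q^{-1}$.
- **(F3)** [12] Let $X$ have a density as in (F2), and let $Z_\gamma=\gamma HX+\sqrt\gamma\,N$ with $N$ an independent standard Gaussian vector. Then $\Sigma_\gamma=\mathrm{Cov}(X|Z_\gamma)$ satisfies $\frac{d}{d\gamma}\mathbb E\Sigma_\gamma=-\mathbb E[\Sigma_\gamma H^\top H\Sigma_\gamma]$.

Studying a log-concave law through the channel in (F3) is the idea behind stochastic localization [13]. Stability enters only through the following discrete inequality of Agmon type.

**Lemma 2.** *Let $c=4\kappa M^4$ and $H\xi\triangleq W_t^{-1/2}A_t\xi_t$. Every nonzero trajectory $\xi=(\xi_1,\dots,\xi_t)$ satisfies*

$$|\xi_t|^2\Big(1+\frac{|H\xi|^2}{\xi^\top\bar\Omega_{1:t}\xi}\Big)\le c\,|\xi|^2. \tag{9}$$

*Proof.* Let $p=|\xi|$ and $q=(\sum_s|d_s|^2)^{1/2}>0$. Then $\xi^\top\bar\Omega_{1:t}\xi\ge q^2/\kappa$ and $|H\xi|\le|A_t\xi_t|$. For $\theta\in[0,1)$, telescoping gives

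$$\xi_t=\sum_{s=1}^t\theta^{t-s}\Phi(t,s)\big[(1-\theta)\xi_s+\theta d_s\big].$$

Both $\Phi(t,s)$ and $A_t\Phi(t,s)$ have norm at most $M$. By Cauchy–Schwarz,

$$\max\{|\xi_t|^2,|A_t\xi_t|^2\}\le M^2\,\frac{((1-\theta)p+\theta q)^2}{1-\theta^2}.$$

If $q\le p$, the choice $\theta=1-q/p$ makes this bound $M^2q(2p-q)$. The left side of (9) is then at most

$$\kappa M^4\big[q(2p-q)+(2p-q)^2\big]=2\kappa M^4p(2p-q)\le cp^2.$$

If $q>p$, the choice $\theta=0$ bounds it by $2\kappa M^4p^2$. ∎

*Proof of Theorem 2.* Fix $t$ and condition throughout on $y_{1:t}$. By Bayes' rule, $X=x_{1:t}$ has a density as in (F2) with $Q=\bar\Omega\triangleq\bar\Omega_{1:t}$. The inputs are now known, and contribute only linear terms to the exponent.

Take $H$ from Lemma 2 and $Z_\gamma$ from (F3). Define

$$f=\mathrm{tr}\,\mathrm{Cov}(x_t),\qquad g(\gamma)=\mathrm{mmse}(x_t|Z_\gamma),\qquad G(\gamma)=\mathrm{mmse}(X|Z_\gamma).$$

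Observing $x_{t+1}$ is equivalent to observing $Z_1$. It therefore suffices to prove

$$c\,\big(G(1)-\mathrm{mmse}(X|x_t)\big)\ge f. \tag{10}$$

Indeed, averaging (10) over $y_{1:t}$ gives $c\,b_t\ge\mathrm{mmse}(x_t|y_{1:t})$, and Lemma 1 then gives the theorem.

*Step 1: the posterior of $X$.* Conditioning on $Z_\gamma=z$ multiplies the density of $X$ by a factor proportional to $\exp(z^\top HX-\gamma|HX|^2/2)$. By (F2), $\Sigma_\gamma\preceq(\bar\Omega+\gamma H^\top H)^{-1}$, and so

$$\Sigma_\gamma(\bar\Omega+\gamma H^\top H)\Sigma_\gamma\preceq\Sigma_\gamma.$$

Let $(a_i,q_i)$ be orthonormal eigenpairs of $K=H\Sigma_\gamma H^\top$, and define the trajectories $\xi^i=\Sigma_\gamma H^\top q_i$. Then $H\xi^i=a_iq_i$, and the last display gives

$$(\xi^i)^\top\bar\Omega\,\xi^i\le a_i(1-\gamma a_i).$$

If $a_i=0$, then $\xi^i=0$. If $a_i>0$, then $\xi^i\ne0$, and hence $\gamma a_i<1$. In both cases, using (9) for the second,

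$$c\,|\xi^i|^2\ge|\xi^i_t|^2\Big(1+\frac{a_i}{1-\gamma a_i}\Big).$$

By (F3), $-G'=\mathbb E\sum_i|\xi^i|^2$ and $-g'=\mathbb E\sum_i|\xi_t^i|^2$. Thus

$$-c\,G'\ge-g'+h,\qquad h(\gamma)\triangleq\mathbb E\sum_i\frac{a_i|\xi^i_t|^2}{1-\gamma a_i}. \tag{11}$$

*Step 2: the law of $Z_\gamma$.* The density of $Z_\gamma$ is proportional to

$$e^{-|z|^2/(2\gamma)}\;\mathbb E\,e^{z^\top HX-\gamma|HX|^2/2}.$$

It is smooth, and the Hessian of its negative logarithm is $\gamma^{-1}I-K$. This matrix is positive definite by Step 1.

The Jacobian of $z\mapsto\mathbb E[x_t|Z_\gamma=z]$ is the last block row of $\Sigma_\gamma H^\top$, which maps $q_i$ to $\xi_t^i$. The variances of the coordinates of $\mathbb E[x_t|Z_\gamma]$ sum to $f-g$. Applying (F1) to each coordinate gives

$$f-g\le\mathbb E\sum_i\frac{\gamma\,|\xi^i_t|^2}{1-\gamma a_i}=-\gamma g'+\gamma^2h.$$

Equivalently,

$$h\ge-\frac{d}{d\gamma}\Big(\frac{f-g}{\gamma}\Big). \tag{12}$$

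*Step 3: integration.* Insert (12) into (11) and integrate from $1$ to $\gamma>1$. The terms $g(1)$ cancel, leaving

$$c\,\big(G(1)-G(\gamma)\big)\ge f-g(\gamma)-\frac{f-g(\gamma)}\gamma.$$

Since $Z_\gamma$ depends on $X$ only through $x_t$,

$$G(\gamma)=\mathrm{mmse}(x_{1:t-1}|Z_\gamma)+g(\gamma)\ge\mathrm{mmse}(X|x_t)+g(\gamma).$$

As $c\ge1$, the last two displays show that the left side of (10) is at least $f-f/\gamma$. Letting $\gamma\to\infty$ proves (10). ∎

### D. Proof of Proposition 1

The examples here and in Appendix E use exact readings. This is harmless because, for a finite-dimensional $Y$ and an independent standard Gaussian $N$, we have $\mathrm{mmse}(X|Y+\sigma N)\to\mathrm{mmse}(X|Y)$ as $\sigma\to0$. To see this, approximate $\mathbb E[X|Y]$ in mean square by a bounded continuous function of $Y$. We take $x_0=0$ and $u_t=0$.

*Proof of part 1.* Read a standard scalar random walk only at time $T$. Then

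$$F=\sum_{t<T}t=\frac{T(T-1)}2,\qquad B=\sum_{t<T}\frac{t(T-t)}T=\frac{T^2-1}6, \tag{13}$$

so $F/B=3T/(T+1)\to3$.

Next add an independent coordinate with dynamics coefficient $a\in[0,1]$ and unit noise. Its total prior variance $\nu$ takes every value in $[T,T(T+1)/2]$ as $a$ varies. Let $\mathcal F$ contain two schedules:

- The first reads only the walk, at all times. It has $F=B=\nu$.
- The second reads the new coordinate at all times and the walk at time $T$. Its costs are (13).

Take $T$ large. If $\nu$ is just below $T(T-1)/2$, the $F$-optimal schedule loses a factor close to 3 in $B$. If $\nu$ is just above $(T^2-1)/6$, the $B$-optimal schedule loses a factor close to 3 in $F$.

*Proof of part 2.* Take $n=1$, $T=2$, $W_0=\kappa$, $W_1=1$ and $A_1=M$, and read only $x_2$. Then $F=\kappa$ and $B=(\kappa^{-1}+M^2)^{-1}$.

*Proof of part 3.* For a standard scalar random walk, let $y_1=x_1+Lo$ and $y_2=x_2$, where $o$ is an independent Bernoulli$(\varepsilon)$ variable. Estimating $x_1$ amounts to estimating $Lo$. The filter sees $y_1=Lo+w_0$, while the smoother also sees $y_1-y_2=Lo-w_1$.

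Hence $F=L^2m(L)$ and $B=L^2m(\sqrt2L)$, where

$$m(s)=\int\frac{p_0p_1}{p_0+p_1},\qquad p_0(y)=(1-\varepsilon)\phi(y),\quad p_1(y)=\varepsilon\phi(y-s),$$

and $\phi$ is the standard normal density. The integrand lies between $\frac12\min(p_0,p_1)$ and $\sqrt{p_0p_1}$, so

$$\varepsilon\Pr(N>s/2)\le m(s)\le e^{-s^2/8}.$$

Therefore $F/B\ge\varepsilon\Pr(N>L/2)\,e^{L^2/4}$, which tends to infinity with $L$.

*Proof of part 4.* Let $T=2$, let $w_t$ be uniform on $[-\sqrt3,\sqrt3]^n$, and let $A_1$ be orthogonal with first column $n^{-1/2}(1,\dots,1)^\top$. Read all of $x_1$ except its first coordinate $\vartheta$, and read all of $x_2$. Then $F=1$.

The smoother has $n$ readings of $\vartheta/\sqrt n$ in independent uniform noise. Their midrange has mean square error $6/((n+1)(n+2))$. Thus $B\le6n/((n+1)(n+2))<6/n$. ∎

### E. Proof of Theorem 3

*Proof.* Theorem 2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Suppose that $A$ is not Lyapunov stable. By (4), we may take $W=I$. We construct sensors that act like a non-minimum-phase zero, a classical obstruction to causal estimation [14].

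There are two cases.

- **(a)** $Av=\lambda v$ for some $v\neq0$ and $|\lambda|=1+\delta>1$.
- **(b)** There is a Jordan chain $Av_1=\lambda v_1$, $Av_2=\lambda(v_2+v_1)$ with $v_1\ne0$ and $|\lambda|=1$. For small $\delta>0$, the vector $v=v_1+\delta v_2$ satisfies $Av=\lambda(1+\delta)v-\lambda\delta^2v_2$.

If $\lambda$ is real, take the vectors real and let $U=v$. Otherwise let $U=[\mathrm{Re}\,v\ \ \mathrm{Im}\,v]$. In either case,

$$AU=UZ+E,$$

where $Z$ is $1+\delta$ times an orthogonal matrix. We have $E=0$ in (a) and $\|E\|=O(\delta^2)$ in (b). The singular values of $U$ lie in an interval $[c_1,c_2]$ with $c_1>0$, uniformly for small $\delta$ in (b). We may therefore assume $\|E\|\le c_1\delta/2$.

At each time $t<T$, read the component of $x_t$ orthogonal to the range of $U$. At time $T$, read the whole state. Each posterior is then a Gaussian with quadratic form $\sum_s|d_s|^2$ on a translate of the subspace of unobserved trajectories. These have the form $\xi_s=U\zeta_s$, with $\zeta_0=0$ and

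$$d_s=U(\zeta_s-Z\zeta_{s-1})-E\zeta_{s-1}.$$

For the batch posterior we also have $\zeta_T=0$, so the sequence $(Z\zeta_{s-1})_{s=1}^T$ has norm $(1+\delta)|\zeta|$. Hence

$$\Big(\sum_s|d_s|^2\Big)^{1/2}\ge(c_1\delta-\|E\|)\,|\zeta|\ge\frac{c_1\delta}{2c_2}\,|\xi|.$$

The subspace has dimension at most $2T$, and therefore $B\le8c_2^2T/(c_1\delta)^2$.

For the filter at time $t<T$, take $\zeta_s=Z^{s-t}\zeta_t$ for $1\le s\le t$, with $|\zeta_t|=1$. Then

$$\sum_{s\le t}|d_s|^2\le c_2^2(1+\delta)^{2-2t}+\frac{\|E\|^2}{2\delta}.$$

By Cauchy–Schwarz, the posterior covariance of $x_{1:t}$ dominates $\xi\xi^\top/\sum_s|d_s|^2$. Thus $\mathrm{tr}\,P_t\ge c_1^2/\sum_s|d_s|^2$. Summing over $T/2\le t<T$, for $T\ge4$, gives

$$\frac FB\ge\frac{c_3\,\delta^2}{(1+\delta)^{2-T}+\|E\|^2/\delta},$$

where $c_3>0$ depends only on $c_1$ and $c_2$.

In case (a), the right side tends to infinity with $T$. In case (b), its limit as $T\to\infty$ is at least a constant times $1/\delta$, and $\delta$ is arbitrarily small. So statement 3 fails, which proves 3 ⇒ 1. ∎
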